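# A WEAKER CONVERGENCE CRITERION FOR THE TWO-STEP NEWTON METHOD IN SPACES WITH THE 3.2 INTERSECTION PROPERTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-step Newton method under a Lipschitz condition with constant $L$, a center-Lipschitz condition with constant $L_0<L$, and a bound $\eta$ on the first correction. As $L/L_0\to1$, the published bounds on $L_0\eta$ fall short of the ideal value $1/2$ by an amount proportional to $L/L_0-1$. We make this loss exponentially small in real Banach spaces with the 3.2 intersection property, such as $C(K)$, $L^\infty$, $L^1$, and $\mathbb R^d$ with the maximum or $\ell^1$ norm. In these spaces, if the hypotheses hold on the ball of radius $1/L_0$ about the starting point, the method converges with order four whenever
$$L_0\eta\le\tfrac12\Big(1-4^{\,4-\pi/\sqrt{L/L_0-1}}\Big).$$
This follows from a scalar criterion that is strictly weaker than those of Argyros–Khattri and Argyros–Hilout for every $L>L_0$. We also obtain a smaller improvement of these two criteria in arbitrary Banach spaces.

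**MSC 2020.** 65J15; 65H10; 47J25; 46B20.

**Keywords.** Two-step Newton method, Kantorovich theorem, center-Lipschitz condition, majorizing sequence, intersection of balls.

## 1. INTRODUCTION

Let $\mathcal X,\mathcal Y$ be real Banach spaces, let $\mathcal D\subseteq\mathcal X$ be convex, and let $\mathcal F:\mathcal D\to\mathcal Y$ be Fréchet differentiable. We seek a solution $x^\star$ of
$$\mathcal F(x)=0. \tag{1.1}$$
Newton's method is
$$z_0=x_0,\qquad z_{n+1}=z_n-\mathcal F'(z_n)^{-1}\mathcal F(z_n). \tag{1.2}$$
Grouping its steps in pairs gives the two-step Newton method (TSNM),
$$y_n=x_n-\mathcal F'(x_n)^{-1}\mathcal F(x_n),\qquad x_{n+1}=y_n-\mathcal F'(y_n)^{-1}\mathcal F(y_n). \tag{1.3}$$
Thus $x_n=z_{2n}$ and $y_n=z_{2n+1}$. We write $U(x,r)$ and $\overline U(x,r)$ for open and closed balls.

We use the following conditions $(\mathbf C)$, with $\eta>0$ and $0<L_0\le L$:
$$\mathcal F'(x_0)^{-1}\in L(\mathcal Y,\mathcal X),\qquad \|\mathcal F'(x_0)^{-1}\mathcal F(x_0)\|\le\eta,$$
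$$\|\mathcal F'(x_0)^{-1}[\mathcal F'(x)-\mathcal F'(x_0)]\|\le L_0\|x-x_0\|\qquad(x\in\mathcal D),$$
$$\|\mathcal F'(x_0)^{-1}[\mathcal F'(x)-\mathcal F'(y)]\|\le L\|x-y\|\qquad(x,y\in\mathcal D).$$
Put
$$h=L_0\eta,\qquad \kappa=L/L_0,\qquad \varepsilon=\kappa-1 .$$
The question is how large $h$ may be for a given $\kappa$, when $\mathcal D$ contains a sufficiently large ball about $x_0$. No criterion can allow $h>1/2$, because $h-u+u^2/2$ then has no real zero.

Kantorovich's theorem [10] requires $h\le1/(2\kappa)$. Argyros and Khattri [3, Lemma 3] prove convergence of (TSNM) with a majorizing sequence that involves both constants. Their sequence is increasing only if
$$h\le\alpha(\kappa):=\frac4{\kappa+4+\sqrt{\kappa^2+8\kappa}} \tag{1.4}$$
(see Remark 6). The weakest published two-constant criterion known to us is that of Argyros and Hilout [2],
$$h\le h_{AH}(\kappa):=\frac4{4+\sqrt\kappa+\sqrt{\kappa+8}} . \tag{1.5}$$
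After scaling by $L_0$, it rests on the sequence
$$T_0=0,\quad T_1=h,\quad T_2=h+\frac{h^2}{2(1-h)},\quad T_{n+1}=T_n+\frac{\kappa(T_n-T_{n-1})^2}{2(1-T_n)}\quad(n\ge2). \tag{1.6}$$
Note that $h_{AH}=\frac12-\frac{\varepsilon}{24}+O(\varepsilon^2)$ as $\varepsilon\to0$, and that $h_{AH}\to0$ as $\kappa\to\infty$.

A related two-constant analysis appears in [5]. The center-Lipschitz condition alone gives convergence for $h\le(14-4\sqrt6)/25\approx0.168$ [7] and for $h\le3-2\sqrt2\approx0.172$ [4]; see also [8]. Restricted domains [1] serve to reduce the constants themselves, whereas here the constants are given.

We go beyond (1.5) by using the geometry of the norm. The space $\mathcal X$ has the *3.2 intersection property* if any three closed balls that meet pairwise have a common point. This notion goes back to Hanner [9] and Lindenstrauss [11]. The real spaces $C(K)$, $L^\infty$ and $L^1$ have it (see Remark 6). Hence so does $\mathbb R^d$ with the $\ell^1$ norm or with the maximum norm, which is the norm in the example of [3].

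For such spaces, Theorem 4 proves convergence under a scalar condition on $(h,\kappa)$, with no additional smoothness of $\mathcal F$. The condition holds in each of the following cases.

- It holds when $\kappa>1$ and
$$h\le\tfrac12\Big(1-4^{\,4-\pi/\sqrt{\kappa-1}}\Big). \tag{1.7}$$
For $\kappa=1.01$ this bound is within $2\cdot10^{-17}$ of $1/2$, while (1.5) loses about $4\cdot10^{-4}$.
- For every $\kappa>1$, it holds on an interval strictly larger than $(0,h_{AH}]$. Under (1.5), the required ball and the error bounds are no larger than those given by (1.6).
- For every $\kappa$, it holds when $h\le0.26$.

Section 2 contains the proofs, together with a smaller improvement of (1.5) that needs no geometric assumption. Section 3 gives numerical comparisons and examples of failure.

## 2. SEMILOCAL CONVERGENCE ANALYSIS FOR (TSNM)

Throughout this section $0<h\le1/2$ and $\kappa\ge1$. Set
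$$\delta=\sqrt{1-2h},\qquad a^\star=1-\delta,$$
$$p(a)=h-a+\tfrac12a^2=\tfrac12\big((1-a)^2-\delta^2\big)=(a^\star-a)\Big(1-\frac{a+a^\star}2\Big). \tag{2.1}$$

We use a pair of majorizing sequences. Let $a_0=\rho_0=0$ and $\tau_n=a_n+\rho_n$. As long as $\tau_n<1$, define $\sigma_n\ge0$ and $\mu_n$ by
$$(1-a_n)\sigma_n+\tfrac12\mu_n=p(a_n),\qquad \mu_n=\int_{\rho_n}^{\rho_n+\sigma_n}\min\{\varepsilon u,\,2a_n\}\,du, \tag{2.2}$$
and put
$$\omega_n=\int_0^{\rho_n}\min\{\kappa u,\,2\tau_n-u\}\,du,\qquad a_{n+1}=a_n+\sigma_n,\qquad \rho_{n+1}=\frac{\omega_n+\rho_n\sigma_n+\mu_n/2}{1-\tau_n}. \tag{2.3}$$
Equation (2.2) is piecewise quadratic in $\sigma_n$. The first step gives $a_1=h$ and $\rho_1=0$. The scaled errors and steps of Newton's method will be bounded by
$$e_n=a^\star-a_n+\rho_n,\qquad \ell_n=\rho_n+\sigma_n+\rho_{n+1}.$$

Call $(h,\kappa)$ **admissible** if $\tau_n<1$ for all $n$ and $\rho_n\to0$.

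**LEMMA 1.** *The recursion is well defined as long as $\tau_n<1$. It satisfies $a_n\le a_{n+1}<a^\star$, $\rho_{n+1}\ge0$ and*
$$e_{n+1}\le\frac{\kappa e_n^2}{2(1-\tau_n)}. \tag{2.4}$$
*If $(h,\kappa)$ is admissible, then $a_n\to a^\star$ and $e_n\to0$.*

*For $h<1/2$, the pair is admissible if and only if there is an $m$ such that*
$$\tau_0,\dots,\tau_{m-1}<1\qquad\text{and}\qquad(\kappa+2)e_m<2\delta. \tag{2.5}$$
*In that case $\chi:=\kappa e_m/(2(\delta-e_m))<1$ and $e_{m+k}\le\chi^{2^k-1}e_m$ for all $k\ge0$.*

*Proof.* Suppose that $0\le a_n<a^\star$, $\rho_n\ge0$ and $\tau_n<1$. The left side of the first equation in (2.2) increases continuously and strictly from $0$ to $\infty$ with $\sigma_n$. Since $p(a_n)>0$, there is exactly one solution. From $0\le\mu_n\le2a_n\sigma_n$ and (2.1),
$$p(a_n)\le\sigma_n\le\frac{p(a_n)}{1-a_n}<a^\star-a_n. \tag{2.6}$$
Thus $a_{n+1}<a^\star$, and clearly $\rho_{n+1}\ge0$. We also have
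$$\omega_n\le\tfrac\kappa2\rho_n^2,\qquad \mu_n\le\varepsilon\big(\rho_n\sigma_n+\tfrac12\sigma_n^2\big). \tag{2.7}$$
Put $\Omega_n=\omega_n+\rho_n\sigma_n+\frac12\sigma_n^2+\mu_n$. Then (2.2), (2.3) and (2.7) give
$$p(a_{n+1})=p(a_n)-(1-a_n)\sigma_n+\tfrac12\sigma_n^2=\tfrac12(\mu_n+\sigma_n^2), \tag{2.8}$$
$$(1-\tau_n)(\sigma_n+\rho_{n+1})=p(a_n)+\omega_n, \tag{2.9}$$
$$(1-\tau_n)\rho_{n+1}+p(a_{n+1})=\Omega_n\le\tfrac\kappa2(\rho_n+\sigma_n)^2. \tag{2.10}$$
Let $b=a^\star-a_{n+1}$, so that $p(a_{n+1})=b(1-a_{n+1}-b/2)$. By (2.10),
$$(1-\tau_n)e_{n+1}=\Omega_n+b\big(\sigma_n-\rho_n+\tfrac b2\big)\le\tfrac\kappa2(\rho_n+\sigma_n+b)^2=\tfrac\kappa2e_n^2 .$$
This is (2.4).

If the recursion never stops, then $\sum p(a_n)\le\sum\sigma_n\le a^\star$, so $a_n\to a^\star$. Admissibility therefore implies $e_n\to0$, and hence (2.5) when $\delta>0$.

Conversely, assume (2.5). Then $e_m<\delta$ and $\chi<1$. Since $1-\tau_n\ge\delta-e_n$, induction with (2.4) shows that for all $n\ge m$ we have $\tau_n<1$ and
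$$e_{n+1}\le\frac{\kappa e_n^2}{2(\delta-e_m)}\le\chi e_n .$$
Iterating the first inequality gives the stated bound. Finally, $\rho_n\le e_n\to0$. □

The next lemma gives explicit conditions for admissibility.

**LEMMA 2.** *The pair $(h,\kappa)$ is admissible in each of the following cases:*

(a) *$\kappa>1$ and (1.7) holds;*

(b) *$h\le0.26$;*

(c) *$h\le h_{AH}(\kappa)$.*

*In case* (c), *with $T^\star=\lim T_n$,*
$$\tau_n\le T_n,\qquad \ell_n\le T_{n+1}-T_n,\qquad e_n\le T^\star-T_n. \tag{2.11}$$
*Moreover, for each $\kappa>1$ there is $h'>h_{AH}(\kappa)$ such that $(h,\kappa)$ is admissible for all $h\le h'$.*

*Proof.* (a) Since $h>0$, condition (1.7) forces $\pi/\sqrt\varepsilon>4$, so $\varepsilon<0.62$. Put
$$H_n=1-a_n,\qquad r_n=\rho_n/H_n,\qquad g_n=2p(a_n)=H_n^2-\delta^2,\qquad m=\lfloor\pi/\sqrt\varepsilon\rfloor-2\ge2 .$$
We show that $r_n$ stays small up to $n=m$, and then verify (2.5).

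By (2.6), $\sigma_n\le g_n/(2H_n)\le H_n/2$, and so $H_{n+1}\ge H_n/2$. Suppose $r_n<1/2$ and let $P=(1+\varepsilon/2)r_n+\varepsilon/8$. From (2.3) and (2.7),
$$r_{n+1}\le\frac{\kappa r_n^2+P}{1-r_n}\le\frac P{1-2r_n}. \tag{2.12}$$
The second inequality holds because
$$P-\kappa r_n(1-2r_n)\ge\varepsilon\big(\tfrac18-\tfrac12r_n+2r_n^2\big)>0 .$$
Let $c=\sqrt\varepsilon/2$ and $\xi_n=2r_n+c^2$. If $\xi_n<1$, then (2.12) gives
$$\xi_{n+1}\le\frac{(1+c^2)\xi_n+c^2-c^4}{1+c^2-\xi_n}\le\frac{\xi_n+c^2}{1-\xi_n}. \tag{2.13}$$
Let $\varphi=\arctan c$. Then $\xi_1=c\tan\varphi$ and $(m+2)\varphi\le(m+2)c\le\pi/2$. The right side of (2.13) is increasing in $\xi_n$. Induction and the addition formula for the tangent therefore yield
$$\xi_n\le c\tan n\varphi\le c\cot2\varphi=\tfrac12(1-c^2)<\tfrac12\qquad(1\le n\le m).$$
For these $n$ it follows that
$$r_n\le\frac{2-\varepsilon}8<\frac14, \tag{2.14}$$
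and in particular $\tau_n<1$.

For $1\le n<m$ we now have $\rho_n\sigma_n\le r_ng_n/2\le g_n/8$ and $\sigma_n^2\le g_n/4$. By (2.7) and (2.8),
$$g_{n+1}\le\varepsilon\rho_n\sigma_n+\big(1+\tfrac\varepsilon2\big)\sigma_n^2\le\tfrac14(1+\varepsilon)g_n .$$
Also $g_1=h^2\le1/4$, and $(m-1)\varepsilon\le\pi\sqrt\varepsilon-3\varepsilon\le\pi^2/12$. Condition (1.7) gives $4^{-m}<4^{3-\pi/\sqrt\varepsilon}\le\delta^2/4$. Hence
$$g_m\le4^{-m}\exp(\pi^2/12)<0.57\,\delta^2,\qquad H_m<1.26\,\delta .$$
By (2.14), $(\kappa+2)r_m\le(3+\varepsilon)(2-\varepsilon)/8\le3/4$. Since $e_m=H_m-\delta+r_mH_m$,
$$(\kappa+2)e_m<(3.62\cdot0.26+0.75\cdot1.26)\,\delta<2\delta .$$
Thus (2.5) holds.

(b) Here $a^\star<0.3072$. By (2.6), (2.9) and $\omega_n\le2\tau_n\rho_n$,
$$(1-\tau_n)\rho_{n+1}\le\tau_n(\sigma_n+2\rho_n).$$
Suppose $\tau_1,\dots,\tau_n\le0.331$, as is true for $n=1$. Then
$$\rho_{k+1}\le0.99\rho_k+\tfrac12\sigma_k\qquad(1\le k\le n). \tag{2.15}$$
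Summing and using $\rho_1=0$ gives $\rho_{n+1}\le(a^\star-h)/2=(a^\star)^2/4$. Therefore $\tau_{n+1}\le a^\star+(a^\star)^2/4<0.331$. By induction (2.15) holds for all $k\ge1$. Since $\sigma_k\to0$, it implies $\rho_k\to0$.

(c) Put $q_n=(T_{n+1}-T_n)/(1-T_n)$. Then $1-T_{n+1}=(1-q_n)(1-T_n)$ and
$$q_1=\frac{h^2}{2(1-h)^2},\qquad q_{n+1}=\frac{\kappa q_n^2}{2(1-q_n)^2}\quad(n\ge1). \tag{2.16}$$
The function $q\mapsto\kappa q/(2(1-q)^2)$ increases on $[0,1)$ and equals $1$ at $\alpha=\alpha(\kappa)$. Since $\sqrt{2\alpha}=4/(\sqrt\kappa+\sqrt{\kappa+8})$, condition (1.5) is equivalent to $q_1\le\alpha$. Hence $q_n\le\alpha$ for $n\ge1$, and $T_n$ increases and stays below $1$.

The first two inequalities in (2.11) are equalities for $n=0,1$. Assume that they hold for some $n\ge1$. Then $\tau_{n+1}=\tau_n+\ell_n-2\rho_n\le T_{n+1}<1$. By (2.9), (2.10) and $\tau_n-\tau_{n+1}\le\rho_n$,
$$\begin{aligned}(1-\tau_{n+1})\ell_{n+1}&=\Omega_n+\omega_{n+1}+(\tau_n-\tau_{n+1})\rho_{n+1}\\&\le\tfrac\kappa2(\rho_n+\sigma_n)^2+\tfrac\kappa2\rho_{n+1}^2+\rho_n\rho_{n+1}\le\tfrac\kappa2\ell_n^2 .\end{aligned}$$
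So $\ell_{n+1}\le T_{n+2}-T_{n+1}$, which closes the induction. It follows that $\rho_n\le\ell_n\to0$ and
$$e_n=\rho_n+\sum_{k\ge n}\sigma_k\le\sum_{k\ge n}\ell_k\le T^\star-T_n .$$

Finally, if $\kappa>1$ then $h_{AH}<1/2$, so (2.5) holds at $h=h_{AH}$ for some $m$. It consists of finitely many strict inequalities between continuous functions of $h$. It therefore persists for slightly larger $h$. □

We turn to the operator. Assume $(\mathbf C)$ and replace $\mathcal F$ by
$$u\mapsto L_0\mathcal F'(x_0)^{-1}\mathcal F(x_0+u/L_0).$$
The domain and the Newton iterates are transformed by $x\mapsto L_0(x-x_0)$, and we keep their names. In this *normalized setting* $z_0=0$, and $G(u)=u-\mathcal F(u)$ satisfies
$$\|G(0)\|\le h,\qquad\|G'(u)\|\le\|u\|,\qquad\|G'(u)-G'(v)\|\le\kappa\|u-v\|. \tag{2.17}$$
Integration along a segment gives
$$\|G(u)-G(v)\|\le\tfrac12(\|u\|+\|v\|)\,\|u-v\|. \tag{2.18}$$

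Say that a point $z$ is **$(a,\rho)$-shadowed** if there is a sequence $(w_k)_{k\ge0}$ such that
$$\|w_k\|\le a,\qquad\|w_{k+1}-G(w_k)\|\le p(a)\quad(k\ge0),\qquad\limsup_{k\to\infty}\|z-w_k\|\le\rho. \tag{2.19}$$
Such a point satisfies $\|z\|\le a+\rho$.

For a constant sequence, the first two conditions describe the set $\{w:\|w\|\le a,\ \|\mathcal F(w)\|\le p(a)\}$. Sets of this kind are familiar from proofs of Kantorovich's theorem [6, 12]. Here $p$ is built from $L_0$ alone, so the iterates may leave these sets, and $\rho$ controls the deviation.

**LEMMA 3.** *Let $\mathcal X$ have the 3.2 intersection property. In the normalized setting, suppose that $\tau_n<1$, that $\overline U(0,\max\{\tau_n,a^\star\})\subseteq\mathcal D$, and that $z$ is $(a_n,\rho_n)$-shadowed. Then $z^+=z-\mathcal F'(z)^{-1}\mathcal F(z)$ is well defined and $(a_{n+1},\rho_{n+1})$-shadowed, and $\|z^+-z\|\le\ell_n$.*

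*Proof.* We drop the index $n$ and write $a^+=a_{n+1}$, $\rho^+=\rho_{n+1}$. Take $(w_k)$ as in (2.19) and let $d_k=\|z-w_k\|$.

Since $\|G'(z)\|\le\tau<1$, the operator $\mathcal F'(z)=I-G'(z)$ is invertible, and
$$z^+=G(z)+G'(z)(z^+-z). \tag{2.20}$$
Let $E(v)=G(v)-G(z)-G'(z)(v-z)$. Then $z^+-G(v)=G'(z)(z^+-v)-E(v)$, so
$$\|z^+-G(v)\|\le\tau\|z^+-v\|+\|E(v)\|\qquad(v\in\mathcal D). \tag{2.21}$$

*Step 1: the distance from $z^+$ to the old sequence.* For $0\le\theta\le1$, the point $z+\theta(w_k-z)$ has norm at most $(1-\theta)\tau+\theta a=\tau-\theta\rho$. The two derivative bounds in (2.17) give
$$\|E(w_k)\|\le d_k\int_0^1\min\{\kappa\theta d_k,\ 2\tau-\theta\rho\}\,d\theta .$$
The right side is continuous and nondecreasing in $d_k$, and equals $\omega$ at $d_k=\rho$. Hence
$$\limsup_k\|E(w_k)\|\le\omega. \tag{2.22}$$
By (2.19) and (2.21),
$$\|z^+-w_{k+1}\|\le p(a)+\tau\|z^+-w_k\|+\|E(w_k)\| .$$
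These sequences are bounded. Taking upper limits and using (2.9), we obtain
$$\limsup_k\|z^+-w_k\|\le\frac{p(a)+\omega}{1-\tau}=\sigma+\rho^+. \tag{2.23}$$
In particular $\|z^+-z\|\le\rho+\sigma+\rho^+=\ell_n$.

*Step 2: the new sequence.* We construct points $v_k$ with $\|v_k-w_k\|\le\sigma$, and hence with $\|v_k\|\le a^+$. Let $v_0=w_0$. Given $v_k$, relations (2.18), (2.19) and (2.8) give
$$\|G(v_k)-w_{k+1}\|\le\big(a+\tfrac\sigma2\big)\sigma+p(a)=\sigma+p(a^+).$$
Thus the balls $\overline U(w_{k+1},\sigma)$ and $\overline U(G(v_k),p(a^+))$ meet. Each of them also meets $\overline U(z^+,\lambda_k)$, where
$$\lambda_k=\max\big\{0,\ \|z^+-w_{k+1}\|-\sigma,\ \|z^+-G(v_k)\|-p(a^+)\big\}.$$
By the intersection property we may choose $v_{k+1}$ in all three balls. Then
$$\|v_{k+1}-w_{k+1}\|\le\sigma,\qquad\|v_{k+1}-G(v_k)\|\le p(a^+),\qquad\|z^+-v_{k+1}\|\le\lambda_k. \tag{2.24}$$

*Step 3: the distance from $z^+$ to the new sequence.* Integrating $E'=G'-G'(z)$ from $w_k$ to $v_k$ gives
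$$\|E(v_k)-E(w_k)\|\le\sigma\int_0^1\min\{\kappa(d_k+\theta\sigma),\ \tau+a+\theta\sigma\}\,d\theta .$$
The upper limit of the right side is at most
$$\int_\rho^{\rho+\sigma}\min\{\kappa u,\ 2a+u\}\,du=\rho\sigma+\tfrac12\sigma^2+\mu .$$
Together with (2.22), this shows that $\limsup_k\|E(v_k)\|\le\Omega$.

Let $\beta=\limsup_k\|z^+-v_k\|$, which is finite. From (2.24), (2.23), (2.21) and (2.10),
$$\beta\le\max\{\rho^+,\ \tau\beta+\Omega-p(a^+)\}=\max\{\rho^+,\ \tau\beta+(1-\tau)\rho^+\}.$$
Since $\tau<1$, this forces $\beta\le\rho^+$. So $(v_k)$ shows that $z^+$ is $(a^+,\rho^+)$-shadowed. □

**THEOREM 4.** *Let $\mathcal X$ be a real Banach space with the 3.2 intersection property, and let $\mathcal F$ satisfy $(\mathbf C)$ with $h\le1/2$. Assume that $(h,\kappa)$ is admissible; any one of (1.5), (1.7), (2.5) or $h\le0.26$ suffices. Let $R=\sup_n\tau_n\le1$, and assume that*
$$\overline U(x_0,R/L_0)\subseteq\mathcal D .$$
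*Then the iterates $x_n,y_n$ of (TSNM) are well defined and lie in this ball. Both sequences converge to a solution $x^\star\in\overline U(x_0,(1-\delta)/L_0)$ of (1.1), which is the only solution in $\mathcal D\cap U(x_0,(1+\delta)/L_0)$. For all $n\ge0$,*
$$L_0\|y_n-x_n\|\le\ell_{2n},\qquad L_0\|x_{n+1}-y_n\|\le\ell_{2n+1}, \tag{2.25}$$
$$L_0\|x_n-x^\star\|\le e_{2n},\qquad L_0\|y_n-x^\star\|\le e_{2n+1}. \tag{2.26}$$
*If $h<1/2$, the convergence has R-order at least four: with $m$ and $\chi<1$ as in Lemma 1,*
$$L_0\|x_n-x^\star\|\le e_m\,\chi^{\,2^{-m}4^n-1}\qquad(2n\ge m). \tag{2.27}$$

*Proof.* We work in the normalized setting. Since $a_n\to a^\star$, we have $R\ge a^\star$.

Let $u_0=0$ and $u_{k+1}=h+u_k^2/2$, so that $u_k\uparrow a^\star$. Induction with (2.18) gives
$$\|G^k(0)\|\le u_k,\qquad\|G^{k+1}(0)-G^k(0)\|\le u_{k+1}-u_k .$$
Thus $G^k(0)$ converges to a fixed point $x^\star$ of $G$, that is, a zero of $\mathcal F$, with $\|x^\star\|\le a^\star$. If $y^\star\in\mathcal D$ is a zero with $\|y^\star\|<1+\delta$, then $\frac12(\|x^\star\|+\|y^\star\|)<1$. So (2.18) gives $y^\star=x^\star$.

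The sequence $w_k=0$ shows that $z_0=0$ is $(0,0)$-shadowed. By Lemma 3 and induction, every $z_n$ is well defined and $(a_n,\rho_n)$-shadowed. Hence $\|z_n\|\le\tau_n\le R$ and $\|z_{n+1}-z_n\|\le\ell_n$, which proves (2.25).

Fix $n$, take a sequence $(w_k)$ for $z_n$ as in (2.19), and let $\beta=\limsup_k\|w_k-x^\star\|<\infty$. By (2.18) and (2.19),
$$\beta\le p(a_n)+\tfrac12(a_n+a^\star)\beta .$$
Since $a_n<a^\star\le1$, the factorization in (2.1) yields $\beta\le a^\star-a_n$. Therefore $\|z_n-x^\star\|\le\rho_n+\beta\le e_n$, which is (2.26). Convergence and (2.27) now follow from Lemma 1. □

Identity (2.20) also gives some improvement of (1.5) without the intersection property.

**PROPOSITION 5.** *Let $\mathcal X$ be any real Banach space. Assume $(\mathbf C)$, $h\le1/2$, $\overline U(x_0,1/L_0)\subseteq\mathcal D$ and $T_2<1$. Put $S=T_3-\frac\varepsilon2(T_2-T_1)^2$. If*
$$S<1\qquad\text{and}\qquad\kappa(T_3-T_2)^2\le2\alpha(\kappa)(1-S)^2, \tag{2.28}$$
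*then (TSNM) is well defined and converges to a solution of (1.1). For every $\kappa>1$, these scalar conditions hold on an interval of values of $h$ strictly larger than $(0,h_{AH}]$.*

*Proof.* In the normalized setting, Taylor's formula gives $\|\mathcal F(z_n)\|\le\frac\kappa2\|z_n-z_{n-1}\|^2$. Hence, as long as $\|z_n\|<1$,
$$\|z_{n+1}-z_n\|\le\frac{\kappa\|z_n-z_{n-1}\|^2}{2(1-\|z_n\|)}. \tag{2.29}$$
For $n=1$, the center condition allows $\kappa$ to be replaced by $1$. Thus $\|z_2\|\le T_2$ and $\|z_3-z_2\|\le T_3-T_2$. By (2.17), (2.18) and (2.20),
$$\|z_3\|\le h+\tfrac12T_2^2+T_2(T_3-T_2)=S .$$
The equality uses $p(T_2)=\frac12(T_2-T_1)^2$ and (1.6).

Let $S_3=S$ and $S_4=S+\kappa(T_3-T_2)^2/(2(1-S))$, and continue with the recursion in (1.6). By (2.28), $(S_4-S_3)/(1-S_3)\le\alpha$. As in (2.16), $S_n$ then increases and stays below $1$. By (2.29) and induction, $\|z_n\|\le S_n$ and $\|z_{n+1}-z_n\|\le S_{n+1}-S_n$ for $n\ge3$. So $(z_n)$ converges and $\mathcal F(z_n)\to0$.

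If $\kappa>1$ and $h\le h_{AH}$, then $S<T_3<1$ and $\kappa(T_3-T_2)^2=2q_3(1-T_3)^2$ with $q_3\le\alpha$. All the required inequalities are then strict, and they persist for slightly larger $h$. □

**REMARK 6.** 1) We recall why the spaces named in Section 1 have the 3.2 intersection property. Let the balls $\overline U(f_i,r_i)$, $i=1,2,3$, meet pairwise. In $C(K)$ or $L^\infty$, the function $\max_i(f_i-r_i)$ belongs to all three.

In $L^1$, let $f$ be the pointwise median of the $f_i$ and let $l_i=\|f_i-f\|$. Then $l_i+l_j=\|f_i-f_j\|\le r_i+r_j$ for $i\ne j$. If $l_i\le r_i$ for all $i$, take $f$. Otherwise, say $\gamma=l_1-r_1>0$. Then $l_j+\gamma\le r_j$ for $j=2,3$, and it suffices to move $f$ a distance $\gamma$ towards $f_1$.

2) After interlacing and scaling, the sequence (2.10) of [3] is (1.6) with the factor $\kappa$ also present in the formula for $T_2$. Its quotients obey the recursion in (2.16), starting from $q_0=h$. If $h>\alpha$, they grow at least geometrically until one of them reaches or exceeds $1$. This explains (1.4). In the same way, (1.5) is the exact range in which (1.6) stays below $1$, so no finer study of these sequences could give (1.7).

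For $h\le\alpha$, the increments of the sequence in [3] dominate those of (1.6). By (2.11), the error bounds and the required ball in Theorem 4 are therefore no larger than those in [3, Lemma 3].

3) Formula (1.7) is useful for $\kappa$ near $1$. For other ratios one should use the finite test (2.5). We do not claim that either condition is optimal, and we do not know whether (1.7) suffices in every Banach space.

## 3. NUMERICAL EXAMPLES

**EXAMPLE 7.** The test problem of [3] is
$$\mathcal F(x)=(\xi_1^3-\nu,\ \xi_2^3-\nu)^T,\qquad x=(\xi_1,\xi_2)^T,\qquad0\le\nu<1,$$
on $\mathbb R^2$ with the maximum norm, with $x_0=(1,1)^T$ and $\mathcal D=\overline U(x_0,1-\nu)$. Its constants are
$$\eta=\frac{1-\nu}3,\qquad L_0=3-\nu,\qquad L=2(2-\nu).$$
Kantorovich's condition requires $\nu\ge0.5$. The lower limits for (1.4) and (1.5) are approximately $0.4503$ and $0.4272$. No criterion based on these three constants can apply below $2-\sqrt{5/2}=0.41886\ldots$, since there $h>1/2$.

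Take $\nu=0.419$. Then $h\approx0.499854$, $\kappa\approx1.225107$ and $\delta\approx0.01711$. Table 1 shows the recursion.

| $n$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $a_n$ | 0.49985 | 0.74298 | 0.86718 | 0.93041 | 0.96198 | 0.97662 |
| $\rho_n$ | 0 | 0.00665 | 0.00725 | 0.00611 | 0.00462 | 0.00301 |
| $e_n$ | 0.48304 | 0.24656 | 0.12296 | 0.05859 | 0.02553 | 0.00928 |

Table 1. The recursion (2.2)–(2.3) for $\nu=0.419$.

We have $(\kappa+2)e_6<0.030<2\delta$, so (2.5) holds. Also $1/L_0<1-\nu$, so $\mathcal D$ contains the required ball. Theorem 4 applies.

**EXAMPLE 8.** The following functions limit any further improvement. Let $\mathcal X=\mathcal Y=\mathcal D=\mathbb R$, $x_0=0$ and $\kappa>1$. Put
$$\psi(u)=\min\{(\kappa+1)(u-T_1),\ (\kappa-1)(T_2-u),\ 2u\}\qquad(T_1\le u\le T_2),$$
and $\psi=0$ elsewhere. Let
$$J=\int_{T_1}^{T_2}\psi(u)\,du,\qquad J_0=(T_2-T_1)\Big(1-\frac{T_1+T_2}2\Big).$$
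Suppose $J\ge J_0$, and define
$$\mathcal F(u)=-p(u)+\frac{J_0}J\int_0^u\psi(v)\,dv .$$
Then $|\mathcal F'(u)-1|\le|u|$ everywhere and $|\mathcal F''|\le\kappa$ almost everywhere. So $(\mathbf C)$ holds with $L_0=1$, $L=\kappa$ and $\eta=h$.

We find $y_0=T_1$, $x_1=T_2$ and $\mathcal F(T_2)=(T_2-T_1)\mathcal F'(T_2)$. Hence $y_n=T_1$ and $x_{n+1}=T_2$ for all $n$, and neither point is a solution.

The inequality $J\ge J_0$ holds for $(h,\kappa)=(0.451,10)$, where $J\approx0.0849$ and $J_0\approx0.0845$. It also holds for $(0.32,100)$, where $J\approx0.0487$ and $J_0\approx0.0484$.

In both cases $|y_1-x_1|=T_2-T_1>(T_2-T_1)^2/(2(1-T_2))$. Thus the variant (2.67) in [3, Remark 4], which uses $L_0$ to bound $\|y_1-x_1\|$, is not a majorizing sequence in general. For this reason we do not compare with it.

Table 2 compares the criteria. The values in the fourth column pass the test (2.5) at the indicated index $m$. Since $\eta$ is only an upper bound, Theorem 4 also gives convergence for all smaller $h$ when $\overline U(x_0,1/L_0)\subseteq\mathcal D$.

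| $\kappa$ | bound (1.4) | bound (1.5) | admissible $h$ | $m$ | $(\kappa+2)e_m/(2\delta)$ | failure is possible at |
|---|---|---|---|---|---|---|
| 1.5 | 0.4313 | 0.4815 | 0.4995 | 6 | 0.88 | any $h>0.5$ |
| 2 | 0.3820 | 0.4664 | 0.497 | 6 | 0.59 | any $h>0.5$ |
| 5 | 0.2344 | 0.4064 | 0.465 | 4 | 0.97 | any $h>0.5$ |
| 10 | 0.1459 | 0.3507 | 0.42 | 5 | 0.87 | $h=0.451$ |
| 100 | 0.0192 | 0.1640 | 0.29 | 13 | 0.87 | $h=0.32$ |

Table 2. Bounds on $h=L_0\eta$ in spaces with the 3.2 intersection property.

For each of these five ratios, the admissible value is within 10% of the best bound that any criterion in terms of $L_0$, $L$ and $\eta$ could give for this class of spaces.
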